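\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{Optimal Contamination Terms in PAC-Bayesian Oracle Inequalities via Winsorized Rho-Posteriors}
\author{Claude}
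\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The softmax $\rho$-posterior of \citet{KA26} satisfies a PAC-Bayesian oracle inequality in squared Hellinger distance, in which a fraction $\eps$ of outliers costs a term of order $\eps$. We show that their posterior does incur this error in the Gaussian location model, where $\eps^2$ is attainable. We then Winsorize their contrast at a level that depends only on the two parameters being compared. The resulting posterior and its variational approximations satisfy their inequality with smaller constants and a localized complexity, and with $\eps$ replaced by a local modulus of the model. The modulus is always $O(\eps)$, and it is $O(\eps^2)$ under a moment condition. The outliers may be adversarial and $\eps$ need not be known. A lower bound shows that, at every point of every model, any estimator with a Hellinger oracle inequality must pay this modulus, up to constant factors in the error, the oracle constant and the contamination level. As an application, we estimate Gaussian mixtures under contamination with a sampling term equal to the uncontaminated minimax rate, which answers a question of \citet{JG26}.
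\end{abstract}
\tableofcontents

\section{Introduction and Motivation}
\subsection{Misspecification and Contamination}

Data can disagree with a model $\{P_\theta:\theta\in\Theta\}$ in two ways. Their law $P_\star$ may lie outside the model, and a fraction $\eps$ of the observations may have been overwritten. Hellinger oracle inequalities treat both at once. They bound the loss by a multiple of $\inf_\theta\He^2(P_\star,P_\theta)$ plus a complexity term, and a contaminated law $(1-\eps)P_\theta+\eps Q$ is within squared Hellinger distance $\eps$ of the model.

This accounting is wasteful in the simplest example. For $P_\theta=\cN(\theta,1)$ it allows an error of order $\sqrt\eps$ on $\theta$, whereas the median has bias of order $\eps$. For the uniform laws on $[0,\theta]$ it is of the right order, because squared Hellinger distance and total variation are then comparable. The price of contamination thus depends on the model. We ask what this price is, and whether a single construction attains it in all models while keeping the oracle inequality.

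\subsection{Hellinger Tests and Total Variation Tests}

Hellinger oracle inequalities go back to estimation by testing \citep{LC73,Bi06}. They hold for $\rho$-estimators \citep{BBS17,BB18}, for $\rho$-posteriors \citep{BB20}, and for the Bayes-like posteriors of \citet{Ba24}, which average over competitors and need only a local condition on the prior. In each case contamination enters the Hellinger bound through the approximation term, at order $\eps$.

\citet{CGR16} pointed out this loss. Using Scheff\'e tests, in the tradition of \citet{Ya85}, they obtained the term $\eps^2$ for the squared total variation loss without knowing $\eps$. They left open the treatment of losses that are not equivalent to total variation. \citet{Ba21,Ba24} gives estimators and posteriors for the total variation loss as well. Converting such results to Hellinger distance degrades the sampling error. For Gaussian mixtures, \citet{JG26} obtain $n^{-1+o(1)}$ in this way and leave its improvement as a question.

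For two simple hypotheses and known $\eps$, the minimax test is the clipped likelihood ratio test of \citet{Hu65}. Its sample complexity is studied by \citet{VPJ26}. The usual lower bound for estimation is the modulus of continuity of the loss with respect to total variation \citep{DL88,CGR18}.

\subsection{The Softmax Rho-Posterior and Its Contamination Term}

\citet{KA26} replace the supremum in the $\rho$-posterior by a softmax. Their main PAC-Bayes bound (Theorem~1 there) gives, at temperature $n/8$ and with probability at least $1-\delta$,
\begin{equation}\label{eq:KA}
\E_{\theta\sim\hat\rho}[\He^2(P_\star,P_\theta)]
\le\inf_{\rho}\Big\{104\,\E_{\theta\sim\rho}[\He^2(P_\star,P_\theta)]+\frac{384\,\KL(\rho\Vert\pi)}{n}\Big\}+\frac{192\log(2/\delta)}{n}.
\end{equation}
This is their Theorem~2, and their Theorem~4 extends it to variational approximations. It requires no entropy or regularity condition. Like its predecessors it charges $\eps$ for contamination, and Proposition~\ref{prop:old} below shows that no better analysis of their posterior can avoid this.

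\subsection*{Our Contributions}

We apply the contrast of \citet{KA26} to a least favourable pair in the sense of \citet{Hu65}. The clipping level is not tuned to $\eps$. For each pair of parameters we clip until a fixed fraction $\eta$ of their squared Hellinger distance remains. We also cap the empirical contrast, so that pairs of close parameters give an adversary little leverage.

Theorem~\ref{thm:main} is a PAC-Bayes oracle inequality for the resulting posterior, exact or variational, and for independent observations. It holds on a single event for all corruptions of the sample. Without corruption it implies \eqref{eq:KA} with constants $94,160,160$ in place of $104,384,192$. With corruption the only additional term is a local modulus $\omega_\eta(\eps,\theta)$. The complexity is localized in the spirit of \citet{Ca07}. This removes the logarithm from parametric rates, as \citet{Ba24} did for his exact posteriors.

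Theorem~\ref{thm:lower} shows that this modulus is unavoidable for every estimator with a Hellinger oracle inequality, including randomized and improper ones. It can be polynomially larger than the total variation modulus (Remark~\ref{rem:DL}). Hence in some models a Hellinger oracle inequality is incompatible with minimax bias.

Finally, we bound the modulus by $\eps^2$ for Gaussian location in any dimension, by $\eps^{(2s+1)/(s+1)}$ for $s$-H\"older regression, and by $\eps^{2-o(1)}$ for Gaussian mixtures. In the last case we replace the sampling term of \citet{JG26} by the uncontaminated minimax rate.

\subsection*{Organization}

The upper bound, the lower bound and the applications are in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} discusses what remains open. Short proofs follow their statements. The others are in Appendix~\ref{sec:proofs}.

\subsection*{Setup and Notation}

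Let $\mu$ be a $\sigma$-finite measure on $(\mathcal X,\mathcal A)$. A \emph{product law} is a measure $P=\bigotimes_{i=1}^nP^i$ whose factors have densities $p^i$ with respect to $\mu$.

\begin{asm}[Model and prior]
Each $P_\theta$ is a product law, the maps $(\theta,x)\mapsto p^i_\theta(x)$ are measurable, and $\pi$ is a probability measure on $\Theta$.
\end{asm}

\begin{asm}[Clean and observed samples]
The clean sample $\cS=(X_1,\dots,X_n)$ has an arbitrary product law $P_\star$. We observe $\cY=(Y_1,\dots,Y_n)\in\mathcal X^n$ and write $\eps(\cY)=n^{-1}\#\{i:Y_i\ne X_i\}$.
\end{asm}

A \emph{corruption of level $\eps$} is any randomized rule that produces $\cY$ from the whole of $\cS$, subject to $\eps(\cY)\le\eps$. With $\He^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2d\mu$ and $\TV(p,q)=\frac12\int|p-q|\,d\mu$, set
\[
\He_n^2(P,Q)=\frac1n\sum_{i=1}^n\He^2(p^i,q^i),\qquad \TV_n(P,Q)=\frac1n\sum_{i=1}^n\TV(p^i,q^i).
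\]
Both $\He_n$ and $\TV_n$ are metrics, and $\He_n^2\le\TV_n\le\sqrt2\,\He_n$. We abbreviate
\[
\He_n(\theta,\theta')=\He_n(P_\theta,P_{\theta'}),\qquad h(\theta)=\He_n^2(P_\star,P_\theta),\qquad \clip(y;a,b)=(y\vee a)\wedge b .
\]
Throughout, $\eta\in(0,1/2]$, and $C$ denotes a constant that may change from line to line.

\paragraph{Winsorized pairs.}
Let $\psi(x)=(\sqrt x-1)/(\sqrt x+1)$ be the contrast function of $\rho$-estimation, with $\psi(\infty)=1$ and $0/0=1$. The function $W(y)=2y/(1+y^2)$ is an odd increasing bijection of $[-1,1]$. For two densities $p,q$ and $s=(p+q)/2$,
\[
p=s\,\{1-W(\psi(q/p))\},\qquad q=s\,\{1+W(\psi(q/p))\}.
\]
For $c\in[0,2]$ and $a\in[-c,0]$, put $f_{a,c}=\clip(\psi(q/p);a,a+c)$.

\begin{lem}[Winsorized pairs]\label{lem:pair}
The set of $a\in[-c,0]$ with $\int W(f_{a,c})\,s\,d\mu=0$ is a nonempty compact interval. Let $f_c$ be the function $f_{a,c}$ at its midpoint, and let $p_c=s\{1-W(f_c)\}$ and $q_c=s\{1+W(f_c)\}$.
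\begin{enumerate}
\item[(i)] The functions $p_c,q_c$ are densities, $\TV(p,p_c)=\TV(q,q_c)=:t_c$, and $\int f_c\,(p_c-p)\,d\mu=c\,t_c$.
\item[(ii)] The map $c\mapsto\He^2(p_c,q_c)=\int\frac{2f_c^2}{1+f_c^2}\,s\,d\mu$ is continuous and nondecreasing on $[0,2]$, from $0$ to $\He^2(p,q)$.
\item[(iii)] Exchanging $p$ and $q$ changes $f_c$ into $-f_c$.
\end{enumerate}
\end{lem}

Thus $f_c=\psi(q_c/p_c)$, and $(p_c,q_c)$ is the pair that \citet{Hu65} associates with total variation neighbourhoods of radius $t_c$.

\paragraph{The Winsorized contrast.}
Given $\theta,\theta'$, apply Lemma~\ref{lem:pair} to each pair $(p,q)=(p^i_\theta,p^i_{\theta'})$. Let $c=c(\theta,\theta')$ be the smallest solution of
\begin{equation}\label{eq:level}
\frac1n\sum_{i=1}^n\He^2(p_c^i,q_c^i)=\eta\,\He_n^2(\theta,\theta'),
\end{equation}
and let $f^i_{\theta,\theta'}$ be the corresponding functions. With $\ell(\theta,\theta')=\frac\eta2\He_n^2(\theta,\theta')$, define
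\begin{equation}\label{eq:contrast}
\hat R(\theta,\theta')=\clip\Big(\frac1n\sum_{i=1}^nf^i_{\theta,\theta'}(Y_i)\,;\,-\ell(\theta,\theta'),\,\ell(\theta,\theta')\Big).
\end{equation}
Then $\hat R(\theta',\theta)=-\hat R(\theta,\theta')$. Omitting both clippings gives the contrast of \citet{KA26}. For $P^i_\theta=\cN(\theta,I_d)$, the function $f^i_{\theta,\theta'}(x)$ is $\tanh\{\frac14\langle\theta'-\theta,x-\frac{\theta+\theta'}2\rangle\}$ clipped at $\pm c/2$, where $c$ depends only on $\eta$ and $\|\theta-\theta'\|$.

\paragraph{Exact and variational posteriors.}
Fix a temperature $\lambda>0$ and a family $\cF$ of probability measures $\rho$ with $\KL(\rho\Vert\pi)<\infty$. Following \citet{KA26}, set
\begin{align*}
\Lambda(\theta)&=\frac1\lambda\log\int e^{\lambda\hat R(\theta,\theta')}\pi(d\theta'),
\qquad
\overline J(\rho)=\E_\rho[\Lambda]+\frac{\KL(\rho\Vert\pi)}\lambda,\\
\underline J(\rho)&=\sup_{\rho'\in\cF}\Big\{\E_{\rho\otimes\rho'}[\hat R]-\frac{\KL(\rho'\Vert\pi)}\lambda\Big\}+\frac{\KL(\rho\Vert\pi)}\lambda .
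\end{align*}
The Donsker--Varadhan inequality \eqref{eq:DV} gives $\underline J\le\overline J$.

\begin{dfn}[Winsorized $\rho$-posterior]
A \emph{Winsorized $\rho$-posterior with tolerance $\zeta\ge0$} is any $\hat\rho\in\cF$ such that $J(\hat\rho)\le\inf_{\cF}J+\zeta$, for some objective $J$ with $\underline J\le J\le\overline J$.
\end{dfn}

Unless stated otherwise, $\zeta=0$. With $J=\overline J$ and no restriction on $\cF$, we get the \emph{Gibbs version} $\hat\rho\propto e^{-\lambda\Lambda}\pi$. The pointwise variational objective of \citet{KA26} lies between $\underline J$ and $\overline J$, and their saddle-point objective is $\underline J$. None of these objectives involves $\eps$ or $\delta$.

\section{Main Results}\label{sec:main}

The bound involves a measure of sensitivity to contamination and a measure of complexity.

\begin{dfn}[Contamination modulus]\label{def:modulus}
Write $\theta\sim_\eps\theta'$ if there are product laws $P,Q$ with
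\[
\TV_n(P_\theta,P)\le\eps,\qquad\TV_n(P_{\theta'},Q)\le\eps,\qquad\He_n^2(P,Q)\le\eta\,\He_n^2(\theta,\theta').
\]
Set $\omega_\eta(\eps,\theta)=\sup\{\He_n^2(\theta,\theta'):\theta\sim_\eps\theta'\}$ and $\omega_\eta(\eps)=\sup_\theta\omega_\eta(\eps,\theta)$.
\end{dfn}

The modulus vanishes at $\eps=0$ and is nondecreasing in $\eps$ and $\eta$. If it is not measurable in $\theta$, its expectations are understood as upper integrals.

\begin{dfn}[Localized complexity]
Let $V(\theta)=\int\exp\{-\frac{\eta\lambda}{10}\He_n^2(\theta,\theta')\}\,\pi(d\theta')$ and
\[
\cK(\rho)=\KL(\rho\Vert\pi)+\E_\rho[\log V]\ \le\ \KL(\rho\Vert\pi).
\]
\end{dfn}

\begin{thm}[PAC-Bayes bound and oracle inequality under corruption]\label{thm:main}
Fix $\delta\in(0,1)$, $\lambda=\beta n$ with $\beta\in(0,1)$, and a nonrandom $\rho\in\cF$. Let
\[
B(\eps)=\frac{4}{1-\beta}\,\E_\rho[h]+\eta\,\E_\rho[\omega_\eta(\eps,\cdot)]+\frac{\cK(\rho)+\log(2/\delta)}{\lambda}.
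\]
With probability at least $1-\delta$ over $\cS$, the following hold simultaneously for all $\cY\in\mathcal X^n$, with $\eps=\eps(\cY)$.
\begin{enumerate}
\item[(i)] For every $\nu\in\cF$, \ $\E_\nu[h]\le2\,\E_\rho[h]+\frac5\eta\{\underline J(\nu)+B(\eps)\}$.
\item[(ii)] Every Winsorized $\rho$-posterior with tolerance $\zeta$ satisfies
\begin{equation}\label{eq:main}
\E_{\hat\rho}[h]\le\Big(2+\frac{40}{\eta(1-\beta)}\Big)\E_\rho[h]+10\,\E_\rho[\omega_\eta(\eps,\cdot)]+\frac{10\{\cK(\rho)+\log(2/\delta)\}}{\eta\lambda}+\frac{5\zeta}\eta .
\end{equation}
\end{enumerate}
\end{thm}

At the temperature used in \eqref{eq:KA}, the two bounds can be compared term by term.

\begin{cor}[Explicit constants]\label{cor:explicit}
Take $\lambda=n/8$ and $\eta=1/2$, and fix $\eps\ge0$. With probability at least $1-\delta$, for all $\cY$ with $\eps(\cY)\le\eps$,
\[
\E_{\hat\rho}[h]\le\inf_{\rho\in\cF}\Big\{94\,\E_\rho[h]+\frac{160\,\cK(\rho)}n+10\,\E_\rho[\omega_{1/2}(\eps,\cdot)]\Big\}+\frac{160\log(2/\delta)}n .
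\]
\end{cor}

\begin{proof}
We have $2+640/7<94$. The expression in braces is nonrandom. Apply Theorem~\ref{thm:main} to each member of a minimizing sequence. By Fatou's lemma, infinitely many of the resulting events occur with probability at least $1-\delta$.
\end{proof}

To bound the modulus, suppose that $\He_n(\theta,\theta')>0$ and let $\tau>0$. Define
\[
M_\tau(\theta,\theta')=\Bigg(\frac{\sum_i\int|\psi(p^i_{\theta'}/p^i_\theta)|^\tau\,\big(\sqrt{p^i_{\theta'}}-\sqrt{p^i_\theta}\big)^2d\mu}{\sum_i\int\big(\sqrt{p^i_{\theta'}}-\sqrt{p^i_\theta}\big)^2d\mu}\Bigg)^{1/\tau}.
\]
This is the typical size of the contrast on the region that carries the Hellinger distance.

\begin{prop}[Size of the modulus]\label{prop:modulus}
In every model, $\omega_\eta(\eps)\le47\eps$. Moreover, $\theta\sim_\eps\theta'$ implies
\begin{equation}\label{eq:Mtau}
\He_n^2(\theta,\theta')\le141\cdot9^{1/\tau}\,M_\tau(\theta,\theta')\,\eps .
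\end{equation}
In particular, if $M_2(\theta,\theta')\le\Gamma\,\He_n(\theta,\theta')^\gamma$ for some $\gamma\in[0,1]$ and all $\theta'$, then $\omega_\eta(\eps,\theta)\le(423\,\Gamma\eps)^{2/(2-\gamma)}$.
\end{prop}

For a suitable prior, the localized complexity is controlled by the local entropy of the model.

\begin{cor}[Concentration under a local entropy condition]\label{cor:entropy}
Let $r>0$ and $D\ge1$. Suppose that for all $\theta\in\Theta$ and $R\ge r$, the set $\{P_{\theta'}:\He_n(\theta,\theta')\le R\}$ is covered by $e^D$ balls of $\He_n$-radius $R/2$ with arbitrary centres. There is a finitely supported prior for which the Gibbs version with $\lambda=n/8$ and $\eta=1/2$ satisfies, with probability at least $1-\delta$ and for all $\cY$,
\[
\E_{\hat\rho}[h]\le C\Big\{\inf_{\Theta}h+r^2+\frac{D+\log(2/\delta)}n\Big\}+10\,\omega_{1/2}(\eps(\cY)).
\]
The constant $C$ is universal and the prior does not depend on $\delta$.
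\end{cor}

\subsection{Optimality of the Contamination Term}

We first check that the contrast had to be changed.

\begin{prop}[The original contrast pays $\eps$]\label{prop:old}
There are $b,\eps_0>0$ with the following property. Let $P^i_\theta=\cN(\theta,1)$, let $\pi$ charge every open interval, and let $\lambda_n\to\infty$. Let the data be i.i.d.\ from $(1-\eps)\cN(0,1)+\eps\cN(b/\sqrt\eps,1)$, with $0<\eps\le\eps_0$. Then the posterior of \citet{KA26} at temperature $\lambda_n$ gives the set $\{|\theta|\le b\sqrt\eps/2\}$ a mass that tends to $0$ almost surely.
\end{prop}

Its squared Hellinger error is therefore at least of order $\eps$. We now turn to arbitrary estimators $\hat P$. They may be randomized, and their values may be any product laws. Given $A\ge1$ and $r:\Theta\to[0,\infty)$, consider the property
\begin{equation}\label{eq:OI}
\mathbb P\Big(\He_n^2(P_\star,\hat P)\le\inf_{\theta\in\Theta}\{A\,h(\theta)+r(\theta)\}\Big)\ge\frac23\qquad\text{for every product law }P_\star .
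\end{equation}
By Markov's inequality and the triangle inequality, a draw from any posterior satisfying \eqref{eq:KA} has this property on clean data, with a numerical constant $A$.

\begin{thm}[Lower bound for every model]\label{thm:lower}
Let $\eta\le1/(16A)$ and $\theta\sim_\eps\theta'$. For $k=1,2$ put $\eps_k=(k+12\sqrt\eta)\,\eps+7\sqrt{\eps/n}$.
\begin{enumerate}
\item[(i)] If \eqref{eq:OI} holds on clean data, then there is a corruption of level $\eps_2$ of a sample from $P_\theta$ under which, with probability at least $1/2$,
\[
\He_n(P_\theta,\hat P)\ge\tfrac12\He_n(\theta,\theta')-\sqrt{r(\theta')}.
\]
\item[(ii)] If \eqref{eq:OI} holds under every corruption of level $\eps_1$, then $r(\theta)\vee r(\theta')\ge\He_n^2(\theta,\theta')/16$. Consequently $\sup_\Theta r\ge\omega_\eta(\eps)/16$.
\end{enumerate}
\end{thm}

Part (ii) says that the remainder of any oracle inequality valid under corruption must contain the modulus. Part (i) holds at each $\theta$ separately, and it is matched by the following consequence of Theorem~\ref{thm:main}. In an i.i.d.\ model the modulus does not depend on $n$, since by convexity the factors of $P$ and $Q$ in Definition~\ref{def:modulus} can be replaced by their averages.

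\begin{cor}[Limiting error at a fixed parameter]\label{cor:pointwise}
Consider a fixed i.i.d.\ model, and let $P_\star=P_\theta$. Suppose that $\pi$ charges every Hellinger ball around $\theta$. Let $\hat\rho$ be the Gibbs version with $\lambda=n/8$. For all $\eps'>\eps$ and $\xi>0$, with probability tending to one,
\[
\E_{\hat\rho}[h]\le10\,\omega_\eta(\eps',\theta)+\xi\qquad\text{for all $\cY$ with }\eps(\cY)\le\eps .
\]
\end{cor}

\begin{rem}[The sense of optimality]\label{rem:sense}
Fix $A$ and take $\eta=1/(16A)$ and $\lambda=n/8$. Our posterior has oracle constant at most $734A$. Its limiting error at $\theta$ is at most $10\,\omega_\eta(\eps,\theta)$ at every level below $\eps$. Now take any estimator satisfying \eqref{eq:OI} on clean data, with remainders that tend to zero pointwise. At the same $\theta$ and at level $6\eps$, its limiting worst-case error is at least $\omega_\eta(\eps,\theta)/4$. Up to these universal factors, no competitor does better at any point of the model.
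\end{rem}

\begin{rem}[The total variation modulus is not always attainable]\label{rem:DL}
Taking $P=Q$ in Definition~\ref{def:modulus} shows that $\omega_\eta(\eps)\ge\sup\{\He_n^2(\theta,\theta'):\TV_n(P_\theta,P_{\theta'})\le2\eps\}$. The gap can be polynomial. On three points, let
\[
p_\theta=\Big((1-\theta^{3/2})\tfrac{1+\theta}2,\ (1-\theta^{3/2})\tfrac{1-\theta}2,\ \theta^{3/2}\Big),\qquad0\le\theta\le\tfrac14 .
\]
Here $\He^2(p_\theta,p_{\theta'})\le C|\theta-\theta'|^{3/2}\le C\,\TV(p_\theta,p_{\theta'})^{3/2}$. The minimum total variation estimator therefore has limiting error $O(\eps^{3/2})$. Now let $\eps\le\eta^3$, $\theta=\eps^{2/3}$ and $q=(\frac{1+\theta}2,\frac{1-\theta}2,0)$. Then $\TV(p_\theta,q)=\eps$ and
\[
\He^2(p_0,q)\le\theta^2/2\le\eta\eps/2\le\eta\,\He^2(p_0,p_\theta).
\]
So $\omega_\eta(\eps,0)\ge\eps/2$. By Theorem~\ref{thm:lower}, every estimator with a Hellinger oracle inequality and a vanishing remainder has limiting worst-case error at least of order $\eps$ in this model.
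\end{rem}

\subsection{Application to Gaussian Location and Fixed-Design Regression}

In the applications we take $\lambda=n/8$ and $\eta=1/2$. The first concerns the model of Proposition~\ref{prop:old}, in any dimension, and allows Gaussian variational families.

\begin{cor}[Variational posterior for Gaussian location]\label{cor:gauss}
Let $P^i_\theta=\cN(\theta,I_d)$, $\pi=\cN(0,I_d)$ and $n\ge720\,d\log n$. Let $\cF$ contain $\cN(m,I_d/n)$ for all $m\in\mathbb R^d$. For every $\theta_0$, with probability at least $1-\delta$ and for all $\cY$,
\[
\E_{\hat\rho}[h]\le C\Big\{h(\theta_0)+\frac{d+\|\theta_0\|^2+\log(2/\delta)}n+\eps(\cY)^2\Big\},
\]
where $C$ is universal.
\end{cor}

Under Huber contamination, \eqref{eq:KA} gives $d\log(n)/n$ and $\eps$ where this bound has $d/n$ and $\eps^2$.

Next let $X_i=f^\star(i/n)+e_i$, where the $e_i$ are i.i.d.\ with an unknown density $p$. Suppose that $f^\star$ belongs to the set $\Theta$ of functions $f:[0,1]\to[-1,1]$ with $|f(w)-f(w')|\le|w-w'|^s$, where $s\in(0,1]$. The model uses the standard normal noise density $\phi$. Write $\|f\|_n^2=n^{-1}\sum_if(i/n)^2$.

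\begin{cor}[H\"older regression]\label{cor:reg}
For a suitable prior, the Gibbs version satisfies, with probability at least $1-\delta$ and for all $\cY$,
\[
\E_{f\sim\hat\rho}\|f-f^\star\|_n^2\le C_s\Big\{\He^2(p,\phi)+n^{-\frac{2s}{2s+1}}+\eps(\cY)^{\frac{2s+1}{s+1}}+\frac{\log(2/\delta)}n\Big\}.
\]
\end{cor}

For $s=1$, the exponent $3/2$ agrees with the one found by \citet{ZW24} for Lipschitz regression under poisoning.

\subsection{Application to Gaussian Mixtures}

Let $\Theta$ be the set of probability measures $G$ on a fixed cube of $\mathbb R^d$, and let $p_G=\int\phi(\cdot-z)\,G(dz)$, where $\phi$ is now the $\cN(0,I_d)$ density. Let $r_n^2$ be the minimax squared Hellinger risk over this class for $n$ clean i.i.d.\ observations. For $\xi>0$ put
\[
w_\xi(\eps)=\eps^{\,2\left(1-\frac{2+\xi}{\log(e\vee\log(1/\eps))}\right)},\qquad w_\xi(0)=0 .
\]
Under Huber contamination, \citet[Theorem~4.5]{JG26} prove the risk bound $w_\xi(\eps)+n^{-1+o(1)}$. Their Theorem~4.6 shows that the first term is necessary once $2+\xi$ is replaced by $0.33$. They leave the improvement of the second term open.

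\begin{cor}[Robust estimation of Gaussian mixtures]\label{cor:mix}
There is a prior, depending only on $n$ and the cube, such that the Gibbs version satisfies the following. For all $G$, all $\eps\in[0,1]$ and every probability $Q$, if the data are i.i.d.\ from $(1-\eps)P_G+\eps Q$, then
\[
\E\,\E_{G'\sim\hat\rho}[\He^2(p_G,p_{G'})]\le C\{r_n^2+w_\xi(\eps)\},
\]
where $C$ depends only on $\xi$ and the cube.
\end{cor}

The term $r_n^2$ cannot be reduced, since $Q=P_G$ is allowed.

\section{Conclusion}\label{sec:conclusion}

Winsorizing each pairwise contrast at a fixed fraction of the Hellinger distance separates contamination from misspecification. The PAC-Bayes oracle inequality and its variational form are preserved, and the contamination term becomes the smallest one compatible with such an inequality, in the sense of Remark~\ref{rem:sense}.

Our results are statistical. The contrast requires solving the monotone equations of Lemma~\ref{lem:pair} and \eqref{eq:level} for each pair of parameters. Theorem~\ref{thm:main} allows for optimization error, but we prove no convergence guarantee for an algorithm and report no experiments. The numerical constants have not been optimized. The exact trade-off between the oracle constant and the bias, without the constant factors of Remark~\ref{rem:sense}, remains open.

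\appendix
\section{Proofs}\label{sec:proofs}

Integrals without an indicated measure are with respect to $\mu$.

\subsection{Technical Preliminaries}

We use the Donsker--Varadhan inequality: for bounded measurable $g$ and any probability $\nu$,
\begin{equation}\label{eq:DV}
\E_\nu[g]-\KL(\nu\Vert\pi)\le\log\int e^g\,d\pi .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Write $\psi_0=\psi(q/p)$. Since $0\in[a,a+c]$, the function $f_{a,c}$ lies between $0$ and $\psi_0$. The map $a\mapsto\int W(f_{a,c})s$ is continuous and nondecreasing. It is nonpositive at $a=-c$ and nonnegative at $a=0$, so its zeros form a nonempty compact interval. As $W$ is strictly increasing, all zeros give the same function $s\,d\mu$-almost everywhere.

(i) The functions $p_c,q_c$ are nonnegative with integral one, and $p_c-p=q-q_c=s\{W(\psi_0)-W(f_c)\}$. This difference is positive only where $f_c=a+c$ and negative only where $f_c=a$. Its positive and negative parts both have integral $t_c$. Hence $\int f_c(p_c-p)=(a+c)t_c-at_c$.

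(ii) The formula follows from $\sqrt{1-W(y)^2}=(1-y^2)/(1+y^2)$. Let $c<c'$ and let $a$ be a zero for $c$. Since $f_{a+c-c',c'}\le f_{a,c}\le f_{a,c'}$, there is a zero $a'\in[a+c-c',a]$ for $c'$. The interval $[a',a'+c']$ contains $[a,a+c]$. So, almost everywhere, $|f_c|\le|f_{c'}|\le|f_c|+c'-c$. This gives monotonicity and continuity. Finally $f_0=0$, and for $c=2$ the value $a=-1$ is a zero with $f_{-1,2}=\psi_0$.

(iii) Exchanging $p$ and $q$ changes the sign of $\psi_0$ and maps the interval of zeros by $a\mapsto-a-c$.
\end{proof}

The endpoints of the interval of zeros, and the level $c(\theta,\theta')$, are passage points of continuous monotone functions that depend measurably on the remaining arguments. They are therefore measurable, and so is $(\theta,\theta',x)\mapsto f^i_{\theta,\theta'}(x)$.

The next lemma is the key estimate. The term $\beta ct_c$ on its left side is what will absorb the corrupted observations.

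\begin{lem}[Exponential moment of the Winsorized contrast]\label{lem:mgf}
In the setting of Lemma~\ref{lem:pair}, for every density $p_\star$ and every $\beta\in(0,1)$,
\[
\int p_\star\,(e^{\beta f_c}-1)+\beta c\,t_c\le\frac{4\beta}{1-\beta}\,\He^2(p_\star,p)-\frac\beta2\,\He^2(p_c,q_c).
\]
\end{lem}

\begin{proof}
Write $f=f_c$, $g=e^{\beta f}-1$ and $\alpha=2\beta/(1-\beta)$, so that $\frac12+\frac1\alpha=\frac1{2\beta}$. Comparing power series gives $e^y-1\le y/(1-y/2)$ for $0\le y<2$. In particular $g<\alpha$. Put $\Phi=\alpha g/(\alpha-g)$. For real $x,u$,
\[
\alpha(x-u)^2+\Phi u^2-gx^2=\frac{\{(\alpha-g)x-\alpha u\}^2}{\alpha-g}\ge0 .
\]
Taking $x=\sqrt{p_\star}$ and $u=\sqrt p$ and integrating, we get
\begin{equation}\label{eq:change}
\int p_\star g\le2\alpha\,\He^2(p_\star,p)+\int p\,\Phi .
\end{equation}
Note that $p_c=s(1-f)^2/(1+f^2)$. We claim that, pointwise,
\begin{equation}\label{eq:point}
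p\,(\Phi-\beta f)\le\beta s\,\frac{(1-f)f^2}{1+f^2}.
\end{equation}

\emph{Case $f\le0$.} Here $\beta f\le g\le\beta f+\beta^2f^2/2$ and $g\le0$. Thus
\[
\Phi=g+\frac{g^2}{\alpha-g}\le\beta f+\Big(\frac12+\frac1\alpha\Big)\beta^2f^2=\beta f+\frac{\beta f^2}2 .
\]
Since $p\le2s$ and $1+f^2\le1-f$, inequality \eqref{eq:point} follows.

\emph{Case $f>0$.} Here
\[
\frac1\Phi=\frac1g-\frac1\alpha\ge\frac1{\beta f}-\frac12-\frac1\alpha=\frac{2-f}{2\beta f}.
\]
Hence $\Phi-\beta f\le\beta f^2/(2-f)\le\beta f^2$. Also $\psi(q/p)\ge f$, so $p\le p_c\le s(1-f)/(1+f^2)$. This proves \eqref{eq:point}.

By Lemma~\ref{lem:pair}(i), $\int pf=\int p_cf-ct_c$. Therefore
\[
\int p\,\Phi+\beta ct_c\le\beta\int s\,\frac{(1-f)^2f+(1-f)f^2}{1+f^2}
=\frac\beta2\int sW(f)-\beta\int\frac{sf^2}{1+f^2}=-\frac\beta2\,\He^2(p_c,q_c).
\]
Combining this with \eqref{eq:change} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

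Put $\kappa=4/(1-\beta)$.

\paragraph{Reduction to the clean sample.}
Fix $\theta,\theta'$. Write $c=c(\theta,\theta')$, $\ell=\ell(\theta,\theta')$, $f^i=f^i_{\theta,\theta'}$ and $t=n^{-1}\sum_i\TV(p_\theta^i,p_c^i)$. Define
\[
Z(\theta,\theta')=\max\Big\{0,\ \frac1n\sum_{i=1}^nf^i(X_i)+ct+\ell\Big\}.
\]
This depends on $\cS$ and not on $\cY$. We claim that for every $\cY$, with $\eps=\eps(\cY)$,
\begin{equation}\label{eq:determ}
\hat R(\theta,\theta')+\ell(\theta,\theta')\le Z(\theta,\theta')+\eta\,\omega_\eta(\eps,\theta).
\end{equation}
Suppose first that $\eps\le t$. Each $f^i$ takes all its values in an interval of length $c$, so $n^{-1}\sum_if^i(Y_i)\le n^{-1}\sum_if^i(X_i)+ct$. As $\clip(y;-\ell,\ell)+\ell\le\max\{0,y+\ell\}$, the left side of \eqref{eq:determ} is at most $Z$.

Suppose now that $\eps>t$. By Lemma~\ref{lem:pair}(i) and \eqref{eq:level}, the product laws with densities $(p_c^i)_i$ and $(q_c^i)_i$ show that $\theta\sim_\eps\theta'$. The left side of \eqref{eq:determ} is then at most $2\ell=\eta\He_n^2(\theta,\theta')\le\eta\,\omega_\eta(\eps,\theta)$.

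\paragraph{The event.}
By independence, the inequality $y\le e^{y-1}$, Lemma~\ref{lem:mgf} and \eqref{eq:level},
\[
\E_\cS\exp\Big\{\beta\sum_if^i(X_i)+\lambda ct\Big\}\le\exp\{\lambda\kappa h(\theta)-\lambda\ell\}.
\]
Hence $\E_\cS\,e^{\lambda Z(\theta,\theta')}\le1+e^{\lambda\kappa h(\theta)}\le2e^{\lambda\kappa h(\theta)}$. Let
\[
N(\theta)=\int\exp\Big\{\lambda Z(\theta,\theta')-\frac\lambda5\ell(\theta,\theta')\Big\}\pi(d\theta').
\]
By Fubini's theorem, $\E_\cS N(\theta)\le2e^{\lambda\kappa h(\theta)}V(\theta)$. By Markov's inequality, the event $\{\E_\rho[Ne^{-\lambda\kappa h}/V]\le2/\delta\}$ has probability at least $1-\delta$. We work on this event from now on. Jensen's inequality gives
\[
\E_\rho[\log N]\le\lambda\kappa\,\E_\rho[h]+\E_\rho[\log V]+\log(2/\delta).
\]
Together with \eqref{eq:determ}, this yields for every $\cY$
\begin{equation}\label{eq:star}
\frac1\lambda\,\E_{\theta\sim\rho}\log\int\exp\Big\{\lambda\hat R(\theta,\theta')+\frac{4\lambda}5\ell(\theta,\theta')\Big\}\pi(d\theta')+\frac{\KL(\rho\Vert\pi)}\lambda\le B(\eps).
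\end{equation}

\paragraph{Part (i).}
Apply \eqref{eq:DV} to the inner integral in \eqref{eq:star}, and use the antisymmetry of $\hat R$. Since $\rho\in\cF$,
\[
\frac45\,\E_{\rho\otimes\nu}[\ell]\le B(\eps)+\E_{\nu\otimes\rho}[\hat R]+\frac{\KL(\nu\Vert\pi)-\KL(\rho\Vert\pi)}\lambda\le B(\eps)+\underline J(\nu).
\]
The triangle inequality gives $h(\theta')\le2h(\theta)+2\He_n^2(\theta,\theta')=2h(\theta)+\frac4\eta\ell(\theta,\theta')$. Integrating against $\rho\otimes\nu$ proves (i).

\paragraph{Part (ii).}
Since $\ell\ge0$, \eqref{eq:star} implies $\overline J(\rho)\le B(\eps)$. Therefore
\[
\underline J(\hat\rho)\le J(\hat\rho)\le J(\rho)+\zeta\le\overline J(\rho)+\zeta\le B(\eps)+\zeta .
\]
Part (i) with $\nu=\hat\rho$ now gives \eqref{eq:main}. \qed

\subsection{Proofs of Proposition~\ref{prop:modulus} and Corollary~\ref{cor:entropy}}

\begin{proof}[Proof of Proposition~\ref{prop:modulus}]
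Let $\theta\sim_\eps\theta'$ through $P,Q$, and put $H=\He_n(\theta,\theta')$. The triangle inequality gives $H\le2\sqrt\eps+\sqrt\eta\,H$, that is,
\begin{equation}\label{eq:crude}
H\le\frac{2\sqrt\eps}{1-\sqrt\eta}.
\end{equation}
For $\eta\le1/2$ this yields $H^2\le47\eps$.

Put $M=9^{1/\tau}M_\tau(\theta,\theta')$. If $M>1/3$, then \eqref{eq:Mtau} follows from $H^2\le47\eps$. Suppose that $M\le1/3$. We work in $L^2$ of $\{1,\dots,n\}\times\mathcal X$, equipped with the product of the uniform probability and $\mu$. Let $u,v,x,y$ be the root densities of $P_\theta,P_{\theta'},P,Q$. Then $\|v-u\|^2=2H^2$ and $\|y-x\|\le\sqrt{2\eta}\,H\le H$.

Let $E=\{|v-u|\le M(u+v)\}$ and $g=(v-u)\mathbf 1_E$. By Markov's inequality and the definition of $M_\tau$, we have $\|g\|^2\ge\frac89\cdot2H^2$, so $\|g\|\ge\frac43H$. Also $|g|\le\frac{2M}{1-M}(u\wedge v)\le3M(u\wedge v)$. Since $u|x-u|\le|x^2-u^2|$ and $v|v-y|\le|v^2-y^2|$,
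\[
\|g\|^2=\langle g,y-x\rangle+\langle g,x-u\rangle+\langle g,v-y\rangle\le\|g\|H+6M\eps+6M\eps .
\]
Thus $\frac49H^2\le\|g\|(\|g\|-H)\le12M\eps$. So $H^2\le27M\eps$, which proves \eqref{eq:Mtau}. The last assertion follows by taking $\tau=2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
The hypothesis is preserved when $r$ increases, so we may assume $r^2\ge800D/n$.

The metric $\He_n$ embeds isometrically in a Hilbert space. For $m$ points in a ball of radius $R/2$, the sum of the squared distances over ordered pairs is at most $m^2R^2/2$. If all these distances exceed $4R/5$, then $m\le4$. Hence each ball of $\Theta$ with radius $R\ge r$ is covered by $4e^D$ balls of radius $4R/5$ centred in $\Theta$.

Let $\Theta_0\subset\Theta$ be a maximal set with mutual distances greater than $2r$. By iteration, a ball of $\Theta$ with radius $(5/4)^jr$ contains at most $(4e^D)^j$ points of $\Theta_0$. As $\He_n\le1$, the set $\Theta_0$ is finite. Let $\pi$ be uniform on it. For the point mass $\rho$ at $\theta\in\Theta_0$,
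\[
e^{\cK(\rho)}=\sum_{\theta'\in\Theta_0}e^{-n\He_n^2(\theta,\theta')/160}\le1+\sum_{j\ge0}(4e^D)^{j+1}e^{-5D(25/16)^j}\le2 .
\]
The last step uses $\log(4e^D)\le2.4D$ and $j+1\le1.3\,(25/16)^j$. Choose $\theta$ to minimize $h$ on $\Theta_0$, so that $h(\theta)\le2\inf_\Theta h+8r^2$, and apply \eqref{eq:main}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:pointwise}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\theta\sim_\eps\theta'$ through $P,Q$, and put $H=\He_n(\theta,\theta')$. We may assume $H>0$, and hence $\eps>0$.

\emph{A law close to $P$ in total variation and to $P_{\theta'}$ in Hellinger distance.}
Let $m_i=(1-p^i_{\theta'}/q^i)_+$ on $\{q^i>0\}$ and $m_i=0$ elsewhere. Let $K_i$ be the Markov kernel that keeps $x$ with probability $1-m_i(x)$ and otherwise draws from the density proportional to $(p^i_{\theta'}-q^i)_+$. If $Q^i=P^i_{\theta'}$, let $K_i$ be the identity. Then $Q^iK_i=P^i_{\theta'}$ and $\int q^im_i=\TV(q^i,p^i_{\theta'})$.

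Let $P'=\bigotimes_iP^iK_i$. By data processing, $\He_n(P',P_{\theta'})\le\He_n(P,Q)\le\sqrt\eta\,H$. By Minkowski's inequality, $0\le m_i\le1$, \eqref{eq:crude} and $\eta\le1/16$,
\[
\TV_n(P,P')^{1/2}\le\Big(\frac1n\sum_i\int p^im_i\Big)^{1/2}\le\sqrt\eps+\sqrt2\,\He_n(P,Q)\le(1+4\sqrt\eta)\sqrt\eps .
\]
Thus $\TV_n(P,P')\le(1+12\sqrt\eta)\eps$ and $\TV_n(P_\theta,P')\le(2+12\sqrt\eta)\eps$.

Let $\Omega$ be the event $\{\He_n^2(P',\hat P)\le A\eta H^2+r(\theta')\}$. Since $(1+\sqrt A)\sqrt\eta\le1/2$, on $\Omega$ we have
\begin{equation}\label{eq:far}
\He_n(P_\theta,\hat P)\ge H-\He_n(P_{\theta'},P')-\He_n(P',\hat P)\ge H/2-\sqrt{r(\theta')}.
\end{equation}

\emph{Simulation by corruption.}
Let $P_1,P_2$ be product laws with $\TV_n(P_1,P_2)\le(k+12\sqrt\eta)\eps$, which is at most $5\eps$. Couple them maximally and independently in each coordinate. The number of disagreements has mean at most $n(k+12\sqrt\eta)\eps$ and variance at most $5n\eps$. By Chebyshev's inequality, it exceeds $n\eps_k$ with probability at most $5/49<1/9$. Leave the sample unchanged in that case, and output the coupled sample otherwise. This is a corruption of level $\eps_k$ of a sample from $P_1$, and its law is within total variation $1/9$ of $P_2$.

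\emph{Part (i).}
By \eqref{eq:OI} with $P_\star=P'$, the event $\Omega$ has probability at least $2/3$ for data from $P'$. Take $(P_1,P_2)=(P_\theta,P')$ and $k=2$. For the corrupted sample, $\Omega$ has probability at least $5/9$, and \eqref{eq:far} applies.

\emph{Part (ii).}
Take $k=1$ and $P_2=P$, first with $P_1=P'$ and then with $P_1=P_\theta$. By \eqref{eq:OI}, each of the events $\Omega$ and $\{\He_n^2(P_\theta,\hat P)\le r(\theta)\}$ has probability at least $5/9$ for data from $P$. So they intersect, and \eqref{eq:far} gives $\sqrt{r(\theta)}+\sqrt{r(\theta')}\ge H/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pointwise}]
Let $0<r<1/4$ satisfy $\eps+\sqrt2\,r+2\sqrt r\le\eps'$, and let $\He_n(\theta,\vartheta)\le r$. Suppose that $\vartheta\sim_\eps\theta'$ through $P,Q$, and that $\He_n(\vartheta,\theta')\ge\sqrt r$. Then $\He_n(\theta,\theta')\ge(1-\sqrt r)\He_n(\vartheta,\theta')$.

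Let $P'$ have factors $(1-2\sqrt r)P^i+2\sqrt r\,Q^i$. We have $\TV_n(P_\theta,P')\le\eps'$, and by convexity
\[
\He_n^2(P',Q)\le(1-2\sqrt r)\,\eta\,\He_n^2(\vartheta,\theta')\le\eta\,\He_n^2(\theta,\theta').
\]
So $\theta\sim_{\eps'}\theta'$. It follows that $\omega_\eta(\eps,\vartheta)^{1/2}\le\omega_\eta(\eps',\theta)^{1/2}+\sqrt r$.

Apply \eqref{eq:main} with $\delta=1/n$ and with $\rho$ equal to $\pi$ conditioned on the ball of radius $r$ around $\theta$. Then $\E_\rho[h]\le r^2$, and $\KL(\rho\Vert\pi)$ is finite and independent of $n$. Choosing $r$ small and then $n$ large proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:old}}

Let $P$ be the law of one observation $X$. Its mean is $m=b\sqrt\eps$, and we take $b\le1$. The population contrast of \citet{KA26} is the antisymmetric function
\[
R(\theta,\theta')=\E\tanh\Big\{\frac{\theta'-\theta}4\Big(X-\frac{\theta+\theta'}2\Big)\Big\}.
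\]
Let $\hat R_\psi$ be its empirical version and $\Lambda_\psi$ the softmax of $\hat R_\psi$. Their posterior is proportional to $e^{-\lambda_n\Lambda_\psi}\pi$.

Suppose that $|\theta-m|\le28\sqrt\eps$. We have $|\tanh y-y|\le|y|^3/3$ and $\E|X-\frac{\theta+m}2|^3\le C(1+b^3/\sqrt\eps)$. Hence, for $b$ and $\eps_0$ small enough,
\begin{equation}\label{eq:local}
R(\theta,m)\ge(\theta-m)^2\Big\{\frac18-C(\sqrt\eps+b^3)\Big\}\ge\frac{(\theta-m)^2}{16}.
\end{equation}
Suppose that $|\theta-m|>28\sqrt\eps$. We have $\He^2(P,\cN(m,1))\le2\eps+m^2/4\le3\eps$. Apply Lemma~\ref{lem:mgf} with $c=2$ and $\beta=1/2$, and use $e^y-1\ge y$. For $\eps\le1/98$ this gives
\[
R(m,\theta)\le24\eps-\tfrac12(1-e^{-98\eps})\le0 .
\]
Together with \eqref{eq:local}, this shows that $R(m,\theta')\le0$ for all $\theta'$.

Put $\xi=m^2/256$. On $[-1,1]$, the map $\theta\mapsto R(\theta,\theta')$ is Lipschitz with constant $(\E|X|+1)/4$, uniformly in $\theta'$. By antisymmetry and \eqref{eq:local}, there is thus an open interval $U\ni m$ such that $R\le\xi$ on $U\times\mathbb R$ and $R\ge3\xi$ on $[-m/2,m/2]\times U$.

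The contrasts are monotone functions of $x$ with values in $[-1,1]$. By the Glivenko--Cantelli theorem, $\Delta_n=\sup|\hat R_\psi-R|\to0$ almost surely. Now $\Lambda_\psi\le\xi+\Delta_n$ on $U$, and $\Lambda_\psi\ge3\xi-\Delta_n+\lambda_n^{-1}\log\pi(U)$ on $[-m/2,m/2]$. The posterior mass of the latter interval is at most $\pi(U)^{-2}e^{-2\lambda_n(\xi-\Delta_n)}$, which tends to $0$. \qed

\subsection{Proofs for the Applications}

Let $p,q$ be Gaussian densities with identity covariance and means at distance $\Delta$. Then $\He^2(p,q)=1-e^{-\Delta^2/8}$ lies between $(\Delta^2\wedge1)/9$ and $\Delta^2/8$. We have $|\psi(q/p)|\le1\wedge\frac14|\log(q/p)|$, and $\log(q/p)$ has law $\cN(\mp\Delta^2/2,\Delta^2)$ under $p$ and $q$. Hence
\[
\int\psi(q/p)^2(\sqrt q-\sqrt p)^2\le2\int\psi(q/p)^4(p+q)\le C(\Delta\wedge1)^4 .
\]
For two product laws of this kind, with distances $\Delta_i$ between the means, we obtain
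\begin{equation}\label{eq:gaussM}
M_2\le C\max_i(\Delta_i\wedge1).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
By \eqref{eq:gaussM}, $M_2\le C\He_n$. Proposition~\ref{prop:modulus} then gives $\omega_{1/2}(\eps)\le C\eps^2$.

Take $\rho=\cN(\theta_0,I_d/n)$. Then $\E_\rho[h]\le2h(\theta_0)+d/(4n)$ and $\KL(\rho\Vert\pi)\le\frac12\|\theta_0\|^2+\frac d2\log n$. Bounding the density of $\pi$ by its maximum and using $n\ge720\,d\log n$,
\[
V(\theta)\le e^{-n/1440}+\int e^{-n\|\theta-\theta'\|^2/1440}\,\pi(d\theta')\le2\,(720/n)^{d/2}.
\]
So $\cK(\rho)\le\frac12\|\theta_0\|^2+4d$, and \eqref{eq:main} gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
On $\Theta$, the quantities $\He_n^2(f,g)$ and $\|f-g\|_n^2$ are comparable up to universal constants. Let $\Delta=\max_i|f-g|(i/n)\le2$. At every design point within distance $(\Delta/4)^{1/s}$ of the maximizer, $|f-g|\ge\Delta/2$. There are at least $n(\Delta/4)^{1/s}$ such points. Hence $\Delta^{2+1/s}\le C_s\He_n^2(f,g)$. By \eqref{eq:gaussM}, Proposition~\ref{prop:modulus} applies with $\gamma=2s/(2s+1)$. It gives $\omega_{1/2}(\eps)\le C_s\eps^{(2s+1)/(s+1)}$.

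For $r\le1$, the class $\Theta$ is covered by $\exp(C_sr^{-1/s})$ uniform balls of radius $r/2$ \citep{KT59}. So Corollary~\ref{cor:entropy} applies with $r=n^{-s/(2s+1)}$ and $D=C_sr^{-1/s}$. To conclude, note that $h(f^\star)=\He^2(p,\phi)$ and $\He_n^2(f,f^\star)\le2h(f)+2h(f^\star)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
We use two published results.
\begin{itemize}
\item Let $N_{\rm loc}(r)$ be the supremum, over balls of the class with radius $R\ge r$, of the number of Hellinger balls of radius $R/2$ needed to cover the ball. Then $r_n^2\asymp\inf_{r>0}\{r^2+n^{-1}\log N_{\rm loc}(r)\}$. This is \citet[Corollary~11]{JPW23}, in the form given by \citet[Proposition~4.2]{JG26}.
\item Let $\|\cdot\|_a$ be the norm of $L^a(\phi)$. If $g$ belongs to the Hermite chaos of order $j$, then $\|g\|_{2+\tau}\le(1+\tau)^{j/2}\|g\|_2$. This is Nelson's hypercontractive inequality \citep[Chapter~5]{Ja97}.
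\end{itemize}

\emph{The modulus.}
We show that $\omega_{1/2}(4\eps)\le Cw_\xi(\eps)$. As $w_\xi(\eps)\ge\eps^2$, it suffices to consider small $\eps>0$. Fix $\tau\in(0,1]$ with $(2+\tau)^2/2<2+\xi$. Let $G\sim_{4\eps}G'$, and write $p=p_G$, $q=p_{G'}$, $H=\He(p,q)>0$ and $L=\log(1/H)$. Since $H^2\le188\eps$, we may assume that $L$ is large.

As in \citet{JG26}, we reduce to a Gaussian weight by Jensen's inequality and expand in Hermite polynomials. For $z$ in the cube let $g_z(x)=(p-q)(x+z)/\phi(x)$. Since $p^{-1-\tau}\le\int\phi(\cdot-z)^{-1-\tau}G(dz)$,
\begin{equation}\label{eq:mixM}
2H^2M_\tau^\tau=\int\frac{|p-q|^{2+\tau}}{(\sqrt p+\sqrt q)^{2+2\tau}}\le\int\frac{|p-q|^{2+\tau}}{p^{1+\tau}}\le\sup_z\|g_z\|_{2+\tau}^{2+\tau}.
\end{equation}
Let $b$ be the diameter of the cube. Both $p(x+z)$ and $q(x+z)$ are at most $e^{b\|x\|}\phi(x)$. Splitting the integral at $\|x\|=3\sqrt L$,
\[
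\|g_z\|_2^2\le8e^{3b\sqrt L}H^2+\int_{\|x\|>3\sqrt L}e^{2b\|x\|}\phi(x)\,dx\le H^2e^{C\sqrt L}.
\]
We have $g_z(x)=\int e^{\langle y-z,x\rangle-\|y-z\|^2/2}(G-G')(dy)$. The $j$-th chaos component of the integrand has $L^2(\phi)$ norm $\|y-z\|^j/\sqrt{j!}$. So the $j$-th component of $g_z$ has norm at most $\min\{\|g_z\|_2,\,2b^j/\sqrt{j!}\}$. With $k=\lceil(2+\tau)L/\log L\rceil$, hypercontractivity gives
\[
\|g_z\|_{2+\tau}\le(k+1)e^{\tau k/2}\|g_z\|_2+2\sum_{j>k}\frac{(\sqrt2\,b)^j}{\sqrt{j!}}\le He^{\tau k/2+C\sqrt L}.
\]
The last step holds because the sum is $\exp\{-(1+\tau/2+o(1))L\}$.

By \eqref{eq:mixM}, $\log M_\tau\le-L+(2+\tau)k/2+C\sqrt L$. Put $T=\log(1/\eps)$. Inequality \eqref{eq:Mtau} at level $4\eps$ and the choice of $\tau$ now give, for large $L$,
\[
T\le L+(2+\xi)\,L/\log L .
\]
Since $L/\log L$ is increasing, this implies $L\ge T-(2+\xi)T/\log T$ when $L\le T$. The same inequality is trivial when $L>T$. Thus $H^2\le w_\xi(\eps)$.

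\emph{The risk.}
The class contains a Gaussian location family, so $r_n^2\ge1/(Cn)$. By the first cited result, Corollary~\ref{cor:entropy} applies with $r^2+D/n\le Cr_n^2$.

The contaminated sample can be obtained from a clean sample of law $P_G$ by replacing $K$ observations, where $K$ is binomial with parameters $n$ and $\eps$. As $\E e^K\le e^{2n\eps}$, we have $\eps(\cY)\le2\eps+\log(1/\delta)/n$ with probability at least $1-\delta$. On this event, by monotonicity and Proposition~\ref{prop:modulus},
\[
\omega_{1/2}(\eps(\cY))\le\omega_{1/2}(4\eps)+94\log(1/\delta)/n .
\]
So with probability at least $1-2\delta$, the posterior risk is at most $C\{r_n^2+w_\xi(\eps)+\log(2/\delta)/n\}$. The posterior does not depend on $\delta$, and integrating this tail bound completes the proof.
\end{proof}

\end{document}
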